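# Deadbeat Robust Model Predictive Control with Inexact Forecasts: Exponential Stability and a Worst-Case Optimal Region of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deadbeat Robust Model Predictive Control (DRMPC) plans to cancel each disturbance in finitely many steps, so that the origin can serve as the terminal set. Schildbach and Abbas have stated recursive feasibility and input-to-state stability (ISS) for its extension to linear parameter-varying (LPV) systems. This paper shows that their LPV scheme can lose feasibility, and develops a scheme with stronger guarantees. It applies to polytopic constraints and to set-valued forecasts that contain the true values and may be revised in every step. It uses no invariant set and solves one quadratic program, whose number of variables is linear in the horizon. Under a small-gain condition, the scheme is recursively feasible and exponentially ISS with respect to the additive disturbance alone. If the current parameter is measured, this condition can be met for all sufficiently small disturbance sets if and only if some causal controller locally and uniformly stabilizes the undisturbed system. The region of attraction contains an explicit fraction of the set of states that are safe under perfect knowledge of the future. In the worst case over systems of arbitrary dimension with the same gain and error bounds, no causal controller attains a larger fraction.

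**Index Terms**—Model Predictive Control, linear parameter-varying systems, robust control, preview, region of attraction

## I. Introduction

Model Predictive Control (MPC) of Linear Parameter-Varying (LPV) systems can exploit forecasts of the scheduling parameter. Its guarantees, however, usually rest on terminal conditions that ignore these forecasts. The tube-based schemes of Hanema et al. [3], [4] need a terminal set that is contractive, in one or several steps, over the whole parameter set. The recent data-driven scheme of Wang and Angeli [5] uses exact forecasts and a common quadratic Lyapunov function. Schemes based on system level synthesis [6], [7] optimize the tube online, but use a time-invariant nominal model and an invariant set. Such conditions exclude systems that can be stabilized only with the help of the forecast.

Deadbeat Robust MPC (DRMPC) [2] offers an alternative, because its terminal set is the origin. Nilpotent policies were used earlier for exactly known time-varying systems by Richards [8]. Schildbach and Abbas [1] extend DRMPC to uncertain forecasts, and state recursive feasibility and input-to-state stability (ISS) as their main result [1, Thms. 19 and 20]. Section II-C shows that the feasibility statement does not hold as given. Moreover, their ISS estimate refers to a lumped disturbance that depends on the state, so it does not imply convergence under parametric uncertainty.

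A related question is how much an imperfect forecast costs. Essick et al. [9] characterize stabilization by linear controllers for unconstrained switched systems with exact mode preview. Lin et al. [10] bound the regret of MPC by discounted prediction errors. For the region of attraction (RoA), the closest result is due to Liu and Ozay [11]. For time-invariant systems with exact preview of an additive disturbance, they prove that the projected maximal safe set converges exponentially in the preview length. They do not treat inaccurate preview.

This paper makes four contributions, all for polytopic constraints and a quadratic stage cost.

1. A new LPV-DRMPC scheme is proved to be recursively feasible and exponentially ISS with respect to the additive disturbance alone, under a small-gain condition (Theorems 8 and 9). In the Robust Case of [1], under two interior-point conditions, it retains the entire feasible set of the original scheme (Corollary 10).
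2. For a measured parameter and sufficiently small additive disturbances, the small-gain condition is equivalent to local uniform stabilizability by an arbitrary causal controller (Theorem 12). This covers systems for which the terminal conditions of [3]–[5] cannot be met (Section V).
3. Under the small-gain condition, the RoA contains an explicit fraction $\alpha$ of the set of states that are safe under perfect foresight (Theorem 14). This carries bounds of the type in [11] over to LPV systems and inexact forecasts.
4. The fraction $\alpha$ is exactly optimal among all causal controllers, in the worst case over systems of arbitrary dimension with the same constants (Theorem 15).

Several ingredients are borrowed. Finite responses with a small residual come from robust system level synthesis [12], [13]. The free initial nominal state is due to [14], nested scheduling tubes appear in [4], and scalar bounds on the uncertainty are propagated online in [6], [7], [15]. The scaling argument behind Theorem 14 extends that of [11, Thm. 3].

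## II. Background

### A. Terminology and Notation

The $l$-th entry of a vector $v$ is $v[l]$, and inequalities between vectors hold entrywise. The symbols $\mathbf 1$ and $e_l$ denote the vector of ones and the $l$-th unit vector. The norm $\|\cdot\|$ is Euclidean unless it carries a subscript. The Minkowski sum and the Pontryagin difference are written $\oplus$ and $\ominus$. Polytopes are bounded.

### B. Control System

Consider the system

$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+w_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\theta_k\in\Theta$ and $w_k\in\mathbb W$. The matrix $G(\theta)\triangleq[A(\theta)\;\,B(\theta)]$ is affine in $\theta$. The constraints are

$$(x_k,u_k)\in\mathcal Z\triangleq\mathbb X\times\mathbb U=\{\zeta\mid F\zeta\le\mathbf 1\}. \tag{2}$$

**Assumption 1 (constraint and uncertainty sets).** The sets $\Theta$ and $\mathbb W$ are polytopes containing the origin. The sets $\mathbb X$ and $\mathbb U$ are polytopes containing the origin in their interior.

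**Assumption 2 (measurements and forecasts).** In step $k$, the controller measures $x_k$ and receives polytopes

$$\Omega_{t|k}=\Theta_{t|k}\times\mathbb W_{t|k}\subseteq\Theta\times\mathbb W,\qquad t=k,\dots,k+N-1,$$

with $(\theta_t,w_t)\in\Omega_{t|k}$. Moreover, $\Omega_{t|k+1}\subseteq\Omega_{t|k}$ whenever both sets are defined.

The nesting is no restriction, since each new forecast can be intersected with the previous one. The *LPV Case* of [1] has $\Theta_{k|k}=\{\theta_k\}$, forecasts $\bar\theta_t\oplus\Theta_\Delta$ for $t>k$, and $\mathbb W_{t|k}=\mathbb W$. The *Robust Case* of [1] has $\Omega_{t|k}=\Theta\times\mathbb W$.

A *scenario* is a sequence of parameters, disturbances and forecasts that satisfies Assumption 2. A set of admissible scenarios is given. It may encode rate bounds or the accuracy of the forecasts. The *information* $\mathcal I_k$ consists of the forecasts received up to step $k$. A *causal controller* selects $u_k$ as an arbitrary function of $\mathcal I_k$ and the states measured so far. Assumptions 1 and 2 are in force throughout.

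### C. Limits of the Conversion to Additive Uncertainty

In [1], the parametric error is absorbed into a fixed additive disturbance set. The following examples show why a different construction is needed.

**Example 3 (loss of feasibility in the LPV Case).** Let $x_{k+1}=(2+\theta_k)x_k+u_k$, with $\mathbb X=\mathbb U=[-1,1]$, $\mathbb W=\{0\}$, $\Theta=[-\frac12,\frac12]$ and $\Theta_\Delta=[-\frac14,\frac14]$. The deadbeat horizon is $M=1$, and $N=5$. In step $0$, the measured and all predicted parameters are $0$. From step $1$ on, the true and all predicted parameters are $\frac14$. The assumptions of [1, Thm. 19] hold.

For $M=1$, the tightening in [1, (31), (32)] involves only $\mathbb W$ and therefore vanishes. The state $x_0=\frac{31}{32}$ is feasible, and only with all inputs equal to $-1$. Then $x_1=\frac{15}{16}$, and every admissible input gives $x_2\ge\frac{71}{64}>1$.

It does not suffice to add the tightening by the lumped set $\mathbb D_\theta=[-\frac14,\frac14]$ at the prediction steps $j\ge2$. In that case $x_0=\frac{55}{64}$ is feasible, and only with the inputs $(-1,-1,-\frac12,-\frac12,-\frac12)$. Hence $x_1=\frac{23}{32}$. In step $1$ the deadbeat gain is $-\frac94$, so the tightened input bound is $\frac7{16}$. Reaching the origin requires

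$$x_1\le\tfrac49+\left(\tfrac49\right)^2+\tfrac7{16}\sum_{j\ge3}\left(\tfrac49\right)^j=\tfrac{32}{45}<\tfrac{23}{32},$$

so feasibility is lost again.

**Example 4 (ISS without convergence in the Robust Case).** Let $x_{k+1}=(\frac12+\theta_k)x_k+u_k$, with $\Theta=[-\frac23,\frac23]$, $\mathbb X=\mathbb U=[-1,1]$ and $\mathbb W=\{0\}$. Take $M=1$, $N=2$ and the stage cost $x^2+4u^2$. For every $x\in\mathbb X$, the solution of [1, (25)] has both inputs equal to $-x/6$. The closed loop is $x_{k+1}=(\frac13+\theta_k)x_k$. It is ISS with respect to the lumped disturbance $\theta_kx_k$, but for $\theta_k\equiv\frac23$ every state is an equilibrium.

## III. DRMPC with Inexact Forecasts

### A. Deadbeat Disturbance Feedback Policy

Disturbances are measured by means of a polytope $\mathbb D=\{d\mid Hd\le\mathbf 1\}\subset\mathbb R^n$, which need not be invariant. Its gauge

$$|d|\triangleq\max_l\,(Hd)[l]$$

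is subadditive and positively homogeneous. It is bounded above and below by positive multiples of $\|d\|$. Throughout, sums and maxima over $i$ run from $0$ to $M-1$ unless stated otherwise.

**Definition 5 (deadbeat policy with residuals).** A *policy* with deadbeat horizon $M$ consists of matrices

$$\Psi_{t|s}=\begin{bmatrix}\Phi_{t|s}\\K_{t|s}\end{bmatrix}\in\mathbb R^{(n+m)\times n},\qquad 0\le s\le t\le s+M-1,$$

where $\Phi_{s|s}=I$ and $\Psi_{t|s}$ is a function of $\mathcal I_t$. With $\Phi_{s+M|s}\triangleq0$, its *residuals* are

$$R_{t|s}\triangleq G(\theta_t)\Psi_{t|s}-\Phi_{t+1|s}. \tag{3}$$

For $s<0$, all of these matrices are set to zero.

A deviation $d$ that appears in step $s$ is thus assigned the state and input $\Psi_{t|s}d$ in step $t$. The part $R_{t|s}d$ that this response fails to account for is treated as a new deviation in step $t+1$.

**Assumption 6 (small gain).** There are a polytope $\mathbb D$, a policy, vectors $g_i\ge0$, and entrywise convex functions $r_i\ge0$ on $\Theta$ such that, in every admissible scenario,

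$$F\Psi_{s+i|s}d\le|d|\,g_i,\qquad HR_{s+i|s}d\le|d|\,r_i(\theta_{s+i}) \tag{4}$$

for all $s$, $i$ and $d\in\mathbb R^n$. For some $\gamma<1$ and $\beta\le1$, and all $(\theta,w)\in\Theta\times\mathbb W$,

$$\sum_ig_i\le\mathbf 1,\qquad\sum_ir_i(\theta)\le\gamma\mathbf 1,\qquad Hw+\sum_ir_i(\theta)\le\beta\mathbf 1. \tag{5}$$

Under uniform controllability, a policy is obtained from the linear equations of [1, (29)], solved separately for each starting step.

**Lemma 7 (deadbeat gains).** Let $M\le N$, and in each step $s$ select nominal values $\bar\theta_{t|s}\in\Theta_{t|s}$. Write $\bar A_i=A(\bar\theta_{s+i|s})$ and $\bar B_i=B(\bar\theta_{s+i|s})$, and let

$$\mathcal P_s=\bigl[\,\bar A_{M-1}\cdots\bar A_1\bar B_0\;\big|\;\cdots\;\big|\;\bar A_{M-1}\bar B_{M-2}\;\big|\;\bar B_{M-1}\,\bigr].$$

Suppose that $\mathcal P_s\mathcal P_s^\top$ is positive definite, uniformly over all steps and admissible scenarios.

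(a) There is a policy such that any given $\mathbb D$, after scaling, satisfies $\Psi_{s+i|s}\mathbb D\subseteq\hat g_i\mathcal Z$ with scalars $\hat g_i\ge0$ and $\sum_i\hat g_i\le1$.

(b) For this $\mathbb D$, let $|(G(\theta)-G(\bar\theta_{s+i|s}))\zeta|\le\delta_i$ hold for all $\theta\in\Theta_{s+i|s}$ and $\zeta\in\mathcal Z$, in all steps and admissible scenarios. Set

$$\gamma=\sum_i\hat g_i\delta_i,\qquad\beta=\gamma+\max_{w\in\mathbb W}|w|.$$

If $\gamma<1$ and $\beta\le1$, then Assumption 6 holds.

***Proof:*** Let the stacked gains $K_{s|s},\dots,K_{s+M-1|s}$ equal $-\mathcal P_s^\top(\mathcal P_s\mathcal P_s^\top)^{-1}\bar A_{M-1}\cdots\bar A_0$. Define $\Phi_{t+1|s}=G(\bar\theta_{t|s})\Psi_{t|s}$, starting from $\Phi_{s|s}=I$. This recursion ends with $\Phi_{s+M|s}=0$. All of these matrices are uniformly bounded, which proves (a). The residuals are $R_{t|s}=(G(\theta_t)-G(\bar\theta_{t|s}))\Psi_{t|s}$. Hence (4) holds with $g_i=\hat g_i\mathbf 1$ and $r_i=\hat g_i\delta_i\mathbf 1$, which proves (b). $\square$

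Only the first $M$ forecast errors enter this condition. The remaining forecasts may be as coarse as $\Theta$ itself.

### B. Finite-time Optimal Control Problem

The decision variables in step $k$ are:

- a plan $\zeta_j=(z_j,v_j)\in\mathbb R^{n+m}$, for $j=0,\dots,N-1$;
- deviations $d_0,\dots,d_{M-1}\in\mathbb R^n$, where $d_i$ is assigned to the response that started in step $k-i$;
- scalars $\tau_{1-M},\dots,\tau_N$, where $\tau_j$ bounds the deviation that appears in step $k+j$.

The plan is not required to follow a nominal model. Its mismatch and the size of the deviations are measured by

$$\sigma_j\triangleq\max_{\theta\in\Theta_{k+j|k}}|G(\theta)\zeta_j-z_{j+1}|,\qquad\nu\triangleq\max_i\mu^i|d_i|,$$

where $\mu\in(0,1)$ satisfies $\mu^M\ge\gamma$. Fix a stage cost $\ell(\zeta)=\zeta^\top Q\zeta$ with $Q\succ0$, and any weight $c>0$. The *LPV-DRMPC problem* is

$$\min\quad\sum_{j=0}^{N-1}\bigl(\ell(\zeta_j)+c\,\sigma_j^2\bigr)+\frac{c(1-\mu)}2\,\nu^2 \tag{6a}$$

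subject to the following constraints, for $j=0,\dots,N-1$:

$$x_k=z_0+\sum_i\Phi_{k|k-i}\,d_i, \tag{6b}$$

$$|d_i|\le\tau_{-i},\qquad i=0,\dots,M-1, \tag{6c}$$

$$F\zeta_j+\sum_i\tau_{j-i}\,g_i\le\mathbf 1, \tag{6d}$$

$$H\bigl(G(\theta)\zeta_j+w-z_{j+1}\bigr)+\sum_i\tau_{j-i}\,r_i(\theta)\le\tau_{j+1}\mathbf 1\qquad\forall\,(\theta,w)\in\Omega_{k+j|k}, \tag{6e}$$

$$z_N=0,\qquad\tau_{1-M},\dots,\tau_N\in[0,1]. \tag{6f}$$

The controller takes any minimizer and applies

$$u_k=v_0+\sum_iK_{k|k-i}\,d_i. \tag{7}$$

By convexity, (6e) and the maxima defining $\sigma_j$ need only be evaluated at vertices. With epigraph variables for $\sigma_j$ and $\nu$, problem (6) is a convex quadratic program with $N(n+m+2)+M(n+1)+1$ variables. The number of constraints is also linear in $N$ if the forecasts have a bounded number of vertices.

Feasible points satisfy $\zeta_j\in\mathcal Z$ and $d_i\in\mathbb D$, so the minimum is attained whenever (6) is feasible. Let $\mathcal X_{N,k}$ be the set of states for which (6) is feasible, given $\mathcal I_k$.

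## IV. System-Theoretical Analysis

### A. Recursive Feasibility

**Theorem 8 (recursive feasibility).** Let Assumption 6 hold. In every admissible scenario, $\mathbb D\subseteq\mathcal X_{N,k}$ for all $k$. If $x_k\in\mathcal X_{N,k}$, then the input (7) yields $(x_k,u_k)\in\mathcal Z$ and $x_{k+1}\in\mathcal X_{N,k+1}$.

***Proof:*** For $x_k\in\mathbb D$, choose $d_0=x_k$, all other $d_i=0$, all $\zeta_j=0$ and all $\tau_j=1$. This point is feasible by (5).

Now consider a solution in step $k$. By (6b) and (7),

$$(x_k,u_k)=\zeta_0+\sum_i\Psi_{k|k-i}\,d_i. \tag{8}$$

Hence (4), (6c) and (6d) for $j=0$ give $(x_k,u_k)\in\mathcal Z$.

For step $k+1$, define the candidate

$$\begin{aligned}
\zeta_j^+&=\zeta_{j+1}\quad(0\le j\le N-2),&\zeta^+_{N-1}&=0,\quad z_N^+=0,\\
\tau_j^+&=\tau_{j+1}\quad(1-M\le j\le N-1),&\tau_N^+&=1,\\
d_i^+&=d_{i-1}\quad(1\le i\le M-1),
\end{aligned}$$

together with

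$$d_0^+=G(\theta_k)\zeta_0+w_k-z_1+\sum_iR_{k|k-i}\,d_i. \tag{9}$$

By (1), (3) and (8),

$$x_{k+1}=z_1+d_0^++\sum_i\Phi_{k+1|k-i}\,d_i.$$

The term with $i=M-1$ vanishes, and $\Phi_{k+1|k+1}=I$. This is (6b) in step $k+1$.

Since $(\theta_k,w_k)\in\Omega_{k|k}$, the bounds (4), (6c) and (6e) for $j=0$ give $|d_0^+|\le\tau_1=\tau_0^+$. The other inequalities in (6c) are inherited.

For $j\le N-2$, constraints (6d) and (6e) follow from the old ones with index $j+1$, because the forecasts are nested. For $j=N-1$, they follow from (5), because $\zeta_{N-1}^+=0$, $z_N^+=0$, $\tau_N^+=1$, and no $\tau_j^+$ exceeds one. Finally, (6f) holds by construction. $\square$

### B. Input-to-State Stability

Let $V_k$ denote the optimal value of (6) in step $k$, and define

$$L\triangleq\mu^{1-M}\max_{\zeta\in\mathcal Z}\sqrt{\ell(\zeta)},\qquad\chi\triangleq1+\frac{2L^2}{c(1-\mu)^2}.$$

**Theorem 9 (exponential input-to-state stability).** Let Assumption 6 hold. There are $C>0$ and $\rho\in(0,1)$ with the following property. In every admissible scenario, if $x_s\in\mathcal X_{N,s}$, then the closed loop satisfies, for all $k\ge s$,

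$$V_{k+1}\le V_k-\chi^{-1}\ell(x_k,u_k)+c\,|w_k|^2, \tag{10}$$

$$\|x_k\|\le C\rho^{k-s}\|x_s\|+C\max_{s\le t<k}\|w_t\|. \tag{11}$$

An empty maximum is zero.

***Proof:*** First, the cost of the candidate from Theorem 8 is estimated. The nesting gives $\sigma_j^+\le\sigma_{j+1}$ for $j\le N-2$, and $\sigma_{N-1}^+=0$. Since $\max_i|d_i|\le\mu^{1-M}\nu$ and $\gamma\le\mu^M$, it follows from (4), (5) and (9) that

$$|d_0^+|\le\sigma_0+|w_k|+\gamma\max_i|d_i|\le\sigma_0+|w_k|+\mu\nu.$$

Also $\mu^i|d_i^+|\le\mu\nu$ for $i\ge1$. Thus $\nu^+\le\mu\nu+\sigma_0+|w_k|$, and convexity of the square gives

$$(\nu^+)^2\le\mu\nu^2+\frac{(\sigma_0+|w_k|)^2}{1-\mu}\le\mu\nu^2+\frac{2\sigma_0^2+2|w_k|^2}{1-\mu}.$$

When this is inserted into (6a), the terms in $\sigma_0^2$ cancel, and

$$V_{k+1}\le V_k-\ell(\zeta_0)-\tfrac c2(1-\mu)^2\nu^2+c\,|w_k|^2. \tag{12}$$

By (4) and (5), the sum in (8) lies in $(\max_i|d_i|)\,\mathcal Z$. The triangle and Cauchy–Schwarz inequalities therefore yield

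$$\ell(x_k,u_k)\le\bigl(\sqrt{\ell(\zeta_0)}+L\nu\bigr)^2\le\chi\Bigl(\ell(\zeta_0)+\tfrac c2(1-\mu)^2\nu^2\Bigr)\le\chi V_k. \tag{13}$$

Combining (12) and (13) proves (10).

Second, $V_k$ is bounded from above. If $|x_k|\le1$, the feasible point at the start of the proof of Theorem 8 gives $V_k\le\frac c2(1-\mu)|x_k|^2$. Furthermore, all feasible points have a cost below a common constant $\bar V$, because $\mathcal Z$, $\mathbb D$ and $\Theta$ are compact. So if $|x_k|>1$, then $V_k\le\bar V|x_k|^2$. Together with (13), this gives constants $0<c_1<c_2$, independent of the step and the scenario, such that

$$c_1\|x_k\|^2\le\chi^{-1}\ell(x_k,u_k)\le V_k\le c_2\|x_k\|^2.$$

With $\rho^2=1-c_1/c_2$, inequality (10) implies $V_{k+1}\le\rho^2V_k+c|w_k|^2$. Consequently,

$$c_1\|x_k\|^2\le c_2\rho^{2(k-s)}\|x_s\|^2+\frac c{1-\rho^2}\max_{s\le t<k}|w_t|^2,$$

and (11) follows. $\square$

The forecast errors do not appear as an input in (11). Without additive disturbances, the state converges exponentially even if these errors persist. The constants in (10) do not involve $N$, whereas $C$ and $\rho$ may.

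In the Robust Case, this stronger property comes without any loss of feasible states. Let $\Delta(\theta)=G(\theta)-G(0)$, and let

$$\mathbb D=\operatorname{conv}\{\Delta(\theta)\zeta+w\mid\theta\in\Theta,\ \zeta\in\mathcal Z,\ w\in\mathbb W\}$$

be the lumped disturbance set of [1]. The deadbeat gains $K_i$ of [1] define time-invariant responses $\Psi_i$ with $\Phi_0=I$, $\Phi_{i+1}=G(0)\Psi_i$ and $\Phi_M=0$. Put $\mathcal E_j=\bigoplus_{i<\min\{j,M\}}\Psi_i\mathbb D$, with $\mathcal E_0=\{0\}$.

**Corollary 10 (the Robust Case).** Suppose that $\mathbb D$ and the fully tightened set $\mathcal Z\ominus\mathcal E_M$ contain the origin in their interior. Then Assumption 6 holds with bounds $g_i$, $r_i$ for which $\mathcal X_{N,k}$ contains every state in $\mathbb X$ that is feasible for the DRMPC problem [1, (25)]. In particular, (11) holds from all of these states.

***Proof:*** There is $\gamma<1$ with $\mathcal E_M\subseteq\gamma\mathcal Z$. The residuals are $\Delta(\theta_t)\Psi_i$. Define, row by row,

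$$g_i=\max_{d\in\mathbb D}F\Psi_id,\qquad r_i(\theta)=\max_{d\in\mathbb D}H\Delta(\theta)\Psi_id.$$

These are nonnegative, each $r_i$ is convex, and (4) holds. Again row by row,

$$\sum_{i<\min\{j,M\}}g_i=\max_{y\in\mathcal E_j}Fy,\qquad\sum_{i<\min\{j,M\}}r_i(\theta)=\max_{y\in\mathcal E_j}H\Delta(\theta)y. \tag{14}$$

Since $\Delta(\theta)\mathcal Z\oplus\mathbb W\subseteq\mathbb D$ and $0\in\mathbb W$, the case $j=M$ gives (5) with $\beta=1$.

A feasible plan of [1, (25)] from $x_k\in\mathbb X$ satisfies $z_0=x_k$, $z_{j+1}=G(0)\zeta_j$, $z_N=0$ and $\zeta_j\oplus\mathcal E_j\subseteq\mathcal Z$. Complete it by $d_i=0$, by $\tau_j=0$ for $j\le0$, and by $\tau_j=1$ for $j\ge1$. Then (6d) follows from (14). So does (6e), because $\Delta(\theta)(\zeta_j+y)+w\in\mathbb D$ for all $y\in\mathcal E_j$. The other constraints are immediate. $\square$

The corollary applies to Example 4 with $\gamma=\frac23$.

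### C. Necessity of the Small-Gain Condition

In this subsection, the admissible parameter sequences and their forecasts are fixed. Every disturbance sequence in $\mathbb W$ is admissible, and $\mathbb W_{t|k}=\mathbb W$.

**Definition 11 (stabilizability).** System (1) is *locally uniformly stabilizable* if there are $\omega>0$, a sequence $\eta_j\to0$, and a causal controller for each starting step $s$, with the following property. In every admissible scenario with $w\equiv0$, the bound $\|x_s\|\le\omega$ implies $(x_{s+j},u_{s+j})\in\mathcal Z$ and $\|x_{s+j}\|\le\eta_j$ for all $j\ge0$.

These controllers may be nonlinear, discontinuous and of unbounded memory.

**Theorem 12 (necessity).** Let $\theta_k$ be measured in step $k$. The following statements are equivalent.

(a) System (1) is locally uniformly stabilizable.

(b) Assumption 6 holds, with $\mathbb D$ a box, for every $\mathbb W$ within some neighborhood of the origin.

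(c) Assumption 6 holds for $\mathbb W=\{0\}$.

***Proof:*** Clearly (b) implies (c). By Theorems 8 and 9, (c) implies (a).

Assume (a), and choose $M\ge1$ with $n\eta_M\le\omega/2$. For $l=1,\dots,n$, let $(x_t^l,u_t^l)$ be the undisturbed closed-loop trajectory that starts from $x_s^l=\omega e_l$. Because $\mathcal I_t$ contains the past parameters, induction on $t$ shows that $(x_t^l,u_t^l)$ is a function of $\mathcal I_t$.

For $s\le t<s+M$, let $\Psi_{t|s}$ have the columns $(x_t^l,u_t^l)/\omega$. This is a policy. Its columns lie in $\mathcal Z/\omega$, so a sufficiently small cube $\mathbb D$ centered at the origin satisfies $\Psi_{t|s}\mathbb D\subseteq\mathcal Z/M$ in all steps and scenarios. Take $g_i=\mathbf 1/M$.

The columns obey the true dynamics, so $R_{t|s}=0$ for $t<s+M-1$. The last residual has the columns $x_{s+M}^l/\omega$, and hence

$$\|R_{s+M-1|s}\,d\|_\infty\le\frac{n\eta_M}\omega\|d\|_\infty\le\tfrac12\|d\|_\infty.$$

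Take $r_{M-1}=\frac12\mathbf 1$ and all other $r_i=0$. For every $\mathbb W\subseteq\frac14\mathbb D$, condition (5) holds with $\gamma=\frac12$ and $\beta=\frac34$. $\square$

**Remark 13 (unmeasured parameter).** The proof uses only past parameters, so the equivalence extends to the Robust Case if the policy may depend on reconstructed values. After measuring $x_{k+1}$, select a pair $(\hat\theta_k,\hat w_k)\in\Theta\times\mathbb W$ that explains the transition and minimizes $|\hat w_k|$. The observed trajectory is then a closed-loop trajectory of the admissible scenario $(\hat\theta,\hat w)$, whose past parameters are known. Since $|\hat w_k|\le|w_k|$, Theorems 8 and 9 remain valid.

### D. Region of Attraction

Fix a step $k$ and its forecast. Let $\mathcal C_k$ be the set of states $\xi_0$ for which there exist $(\theta_j',w_j')\in\Omega_{k+j|k}$ and inputs $\upsilon_j$, for $j=0,\dots,N-1$, such that

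$$y_j\triangleq(\xi_j,\upsilon_j)\in\mathcal Z,\qquad\xi_{j+1}=G(\theta_j')y_j+w_j',\qquad\xi_N\in\mathbb X. \tag{15}$$

The set $\mathcal C_k$ contains the RoA of every controller that respects the constraints. This includes a controller that knows the entire future and faces the most favorable scenario compatible with the forecast.

Choose $\kappa>1$ with $\mathbb X\subseteq\kappa\mathbb D$, and error bounds $0\le\varepsilon_0\le\dots\le\varepsilon_{N-1}$ with

$$\bigl|(G(\theta)-G(\theta'))\zeta+w-w'\bigr|\le\varepsilon_j\qquad\forall\,(\theta,w),(\theta',w')\in\Omega_{k+j|k},\ \zeta\in\mathcal Z. \tag{16}$$

Define

$$s_N=0,\qquad s_j=\frac{(\kappa-1)s_{j+1}+1-\beta}{\kappa-\beta+\varepsilon_j},\qquad\alpha=s_0+\frac{1-s_0}\kappa. \tag{17}$$

**Theorem 14 (region of attraction).** Let Assumption 6 hold. Then $\alpha\,\mathcal C_k\subseteq\mathcal X_{N,k}$. With $\lambda=(\kappa-1)/(\kappa-\beta)$,

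$$1-\alpha\le\Bigl(1-\frac1\kappa\Bigr)\Bigl(\lambda^N+\frac1{\kappa-\beta}\sum_{j=0}^{N-1}\lambda^j\varepsilon_j\Bigr). \tag{18}$$

***Proof:*** Backward induction in (17), using $\varepsilon_j\le\varepsilon_{j+1}$, gives $1\ge s_0\ge\dots\ge s_N=0$. Given a trajectory (15) and the state $x_k=\alpha\xi_0$, choose

$$\zeta_j=s_jy_j,\qquad\tau_j=1-s_j\quad(j\ge0),\qquad d_0=\frac{1-s_0}\kappa\,\xi_0,$$

and $d_i=0$, $\tau_{-i}=0$ for $i\ge1$. Constraints (6b) and (6f) hold by construction, and (6c) holds because $|\xi_0|\le\kappa$. The sequence $\tau_j$ is nondecreasing, so the left-hand side of (6d) is at most $(s_j+\tau_j)\mathbf 1=\mathbf 1$.

To verify (6e), use (15) to write

$$G(\theta)\zeta_j+w-z_{j+1}=s_j\bigl[(G(\theta)-G(\theta_j'))y_j+w-w_j'\bigr]+(s_j-s_{j+1})\,\xi_{j+1}+\tau_jw.$$

By (5) and the monotonicity of $\tau_j$,

$$\tau_jHw+\sum_i\tau_{j-i}\,r_i(\theta)\le\tau_j\beta\mathbf 1.$$

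Every entry on the left-hand side of (6e) is therefore at most

$$s_j\varepsilon_j+\kappa(s_j-s_{j+1})+\beta(1-s_j).$$

By (17), this equals $1-s_{j+1}=\tau_{j+1}$. Hence $\alpha\xi_0\in\mathcal X_{N,k}$.

Finally, (17) gives

$$1-s_j=\frac{(\kappa-1)(1-s_{j+1})+\varepsilon_j}{\kappa-\beta+\varepsilon_j}\le\lambda(1-s_{j+1})+\frac{\varepsilon_j}{\kappa-\beta}.$$

Iterating this inequality and using $1-\alpha=(1-1/\kappa)(1-s_0)$ proves (18). $\square$

If $\beta<1$, then $\lambda<1$. The loss due to the finite horizon then decays exponentially in $N$, and distant forecast errors are discounted at the same rate. The rate has the same form as in [11, Thm. 4]. The inclusion here holds for each individual forecast, whereas the safety regret of [11] concerns the union over all previews.

The next result shows that (17) is exact in the worst case, for every horizon and every nondecreasing error profile.

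**Theorem 15 (worst-case optimality).** Let $N\ge1$, $\kappa>1$, $\beta\in[0,1]$ and $0\le\varepsilon_0\le\dots\le\varepsilon_{N-1}$, and let $\alpha$ be given by (17). For every $\alpha'>\alpha$, there are a system (1) with $\mathbb W=\{0\}$, a set of admissible scenarios with a common initial forecast, and a state $\hat x$ with the following properties. The dimension of the system depends on $\alpha'-\alpha$.

(a) Assumption 6 holds with $M=1$ and the given $\beta$. Moreover, $\mathbb X=\kappa\mathbb D$, and (16) holds in every step. If $\varepsilon_0=0$, the current parameter is always measured.

(b) In every admissible scenario, some input sequence steers $\hat x$ to the origin within the constraints. In particular, $\hat x\in\mathcal C_0$.

(c) Starting from $x_0=\alpha'\hat x$, every causal controller violates the constraints in some admissible scenario.

***Proof:*** The number $\alpha$ is continuous in $\beta$, and (5) remains true when $\beta$ is increased. It therefore suffices to treat $\beta<1$.

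*Constants.* Put $\eta=(\alpha'-\alpha)/2$. For $j=0,\dots,N$, define

$$a_j=\frac{\kappa-\beta+\varepsilon_j}{\kappa-1}>1,\qquad b_j=\frac{a_j-\beta}\kappa>0,\qquad\alpha_j=s_j+\frac{1-s_j}\kappa,$$

where the additional number $\varepsilon_N\ge0$ is so large that $a_N\eta>1$. Then $\alpha_0=\alpha$ and $\alpha_N=1/\kappa$. Direct calculation with (17) gives

$$a_j-b_j-\frac{\varepsilon_j}\kappa=1\quad(j\le N),\qquad\alpha_{j+1}=a_j\alpha_j-b_j\quad(j<N). \tag{19}$$

Choose $n$ so large that $(1-\frac1n)(\alpha_1+2\eta)\ge\alpha_1+\eta$.

*System.* Let $\mathbb X$ be the unit ball of $\|\cdot\|_1$ in $\mathbb R^n$. The input is $u=(f,h)\in\mathbb U=\mathbb X\times\mathbb X$. Put $P=I-\frac1n\mathbf 1\mathbf 1^\top$ and $E_l=e_le_l^\top$. There are $n$ admissible scenarios. In scenario $l$,

$$\begin{aligned}
x_1&=a_0x_0+b_0f_0+\tfrac{\varepsilon_0}\kappa E_lh_0-a_0Ph_0,\\
x_{k+1}&=a_kx_k+b_kf_k+\tfrac{\varepsilon_k}\kappa E_lh_k&&(1\le k\le N),\\
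x_{k+1}&=0&&(k>N).
\end{aligned}$$

This has the form (1) if $\theta$ lists the entries of $[A\;\,B]$, and $\Theta$ is the convex hull of the finitely many values that occur. The initial forecast $\Theta_{j|0}$, for $j<N$, is the convex hull of the $n$ possible values of $\theta_j$. All later forecasts are exact.

*Property (a).* Take $\mathbb D=\mathbb X/\kappa$, so that $|d|=\kappa\|d\|_1$, and use the gain $Kd=(-\kappa d,0)$. Then $\Psi\mathbb D\subseteq\mathcal Z$. The residual is $(a_k-\kappa b_k)I=\beta I$ for $k\le N$, and zero afterwards. Thus Assumption 6 holds with $g_0=\mathbf 1$, $r_0=\beta\mathbf 1$ and $\gamma=\beta$.

In step $0$, the bound (16) follows from $\|(E_l-E_{l'})h\|_1\le\|h\|_1$ and convexity. In later steps it is trivial. If $\varepsilon_0=0$, then $\Theta_{0|0}$ is a single point.

*Property (b).* Let $\hat x=\mathbf 1/n$. In scenario $l$, apply $f_k=h_k=-e_l$. Since $\hat x+Pe_l=e_l$, the first identity in (19) gives $x_1=\dots=x_{N+1}=e_l$. Afterwards the state is zero.

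*Property (c).* Suppose that a causal controller respects the constraints from $x_0=\alpha'\hat x$ in all scenarios. Its first input does not depend on $l$. Hence neither does

$$y\triangleq a_0x_0+b_0f_0-a_0Ph_0.$$

From $\mathbf 1^\top P=0$ and (19),

$$\mathbf 1^\top y\ge a_0\alpha'-b_0\ge\alpha_1+2\eta.$$

Select the scenario $l$ for which $y[l]$ is smallest, and let $S_k=\sum_{p\ne l}x_k[p]$. The term $E_lh_k$ does not affect this sum. Therefore

$$S_1\ge\Bigl(1-\frac1n\Bigr)\mathbf 1^\top y\ge\alpha_1+\eta,\qquad S_{k+1}\ge a_kS_k-b_k\quad(1\le k\le N).$$

By (19) and $a_k>1$, induction gives $S_N\ge\alpha_N+\eta=1/\kappa+\eta$. Then

$$\|x_{N+1}\|_1\ge S_{N+1}\ge\frac\beta\kappa+a_N\eta>1,$$

which contradicts $x_{N+1}\in\mathbb X$. $\square$

Thus no terminal set, tube parameterization or scenario tree can guarantee a fraction larger than $\alpha$ on the basis of $\kappa$, $\beta$ and the $\varepsilon_j$ alone. For an individual system, a larger RoA may still be achievable.

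## V. Analytical Example

Consider the system

$$x_{k+1}=\begin{bmatrix}3&b_k\\0&0\end{bmatrix}x_k+\begin{bmatrix}0\\1\end{bmatrix}u_k,\qquad b_k=2+\theta_k\in[1,3],$$

with $\mathbb X=[-1,1]\times[-3,3]$, $\mathbb U=[-3,3]$ and $N\ge2$. The parameter may vary arbitrarily. In step $k$, the controller measures $b_k$ and receives a subinterval of $[1,3]$ that contains $b_{k+1}$. This interval has midpoint $\bar b_{k+1}$ and radius at most $\delta$. Nothing more is known about the future.

### A. Conventional Terminal Conditions

The first component of the successor state is $3x[1]+b\,x[2]$, whatever the input. The identity

$$3\,(3x[1]+x[2])-(3x[1]+3x[2])=6x[1]$$

shows that its modulus is at least $\frac32$ times that of $x[1]$ for one of the values $b\in\{1,3\}$. Hence no bounded set with nonempty interior is controlled invariant, or contractive in any number of steps, over the whole parameter set. For the same reason, there is no common Lyapunov function. The terminal conditions of [3]–[5] cannot be met, even if $\delta=0$.

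### B. Results for LPV-DRMPC

Lemma 7 with $M=2$ gives

$$K_{s|s}=-\frac3{\bar b_{s+1}}\,[\,3\;\;b_s\,],\qquad K_{s+1|s}=0.$$

For $\mathbb D=[-\frac18,\frac18]\times[-\frac1{24},\frac1{24}]$, valid constants are $\hat g_0=\hat g_1=\frac12$, $\delta_0=0$ and $\delta_1=24\delta$. Thus $\gamma=12\delta$, and Theorems 8 and 9 apply for all $\delta<\frac1{12}$.

The policies of Theorem 12 reach the exact limit. Under the feedback $u_k=K_{k|k}x_k$,

$$x_{k+2}[1]=3\Bigl(1-\frac{b_{k+1}}{\bar b_{k+1}}\Bigr)x_{k+1}[1],\qquad x_{k+1}[2]=-\frac3{\bar b_{k+1}}\,x_{k+1}[1].$$

The factor in the first equation has modulus at most $3\delta/(1+\delta)$. So the system is locally uniformly stabilizable for $\delta<\frac12$.

For $\delta\ge\frac12$, every forecast may equal $[1,2]$. The identity

$$2\,(3x[1]+x[2])-(3x[1]+2x[2])=3x[1]$$

shows that one of the values $b\in\{1,2\}$ then prevents the modulus of $x[1]$ from decreasing. Hence LPV-DRMPC can be designed for every $\delta<\frac12$, and no causal controller stabilizes the system for any other $\delta$.

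## VI. Conclusion

This paper has developed a DRMPC scheme for LPV systems with polytopic constraints and revised, inexact forecasts. Under a small-gain condition, it is recursively feasible and exponentially ISS with respect to the additive disturbance, without an invariant terminal set. For a measured parameter and sufficiently small disturbances, the condition is equivalent to local uniform stabilizability. The guaranteed fraction of the RoA under perfect foresight is optimal in the worst case.

Three limitations remain. The bounds (4) must be certified offline, which may be expensive when Lemma 7 does not apply. The small-gain condition is not claimed to be necessary for a prescribed large disturbance set. Finally, the construction in Theorem 15 uses a growing state dimension, so the optimal fraction in a fixed dimension is not determined here.
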